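# Marginalisation consistency of kernel density estimates with data-dependent window widths

Claude

*Autonomous unpublished manuscript*

## SUMMARY

West (1991) showed that the Laplace kernel is the only symmetric kernel giving marginalisation consistent density estimates. His argument requires window widths fixed in advance and a power series condition on the kernel's characteristic function. Here the width may depend in any way on the data and on auxiliary randomisation. For symmetric kernels that are Lipschitz at the origin, consistency is shown to force both the Laplace kernel and widths proportional to $n^{-1/2}$. For general symmetric kernels it forces an index of smoothness to be at most an index of tail decay, with equality only for the Linnik kernels. Finally, among all kernels with the origin in their support, those for which the worst-case inconsistency can be reduced to $o(1/n)$ are characterised by a distributional equation.

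*Some key words:* Conditionally identically distributed sequence; Data-dependent window width; Kernel density estimation; Lévy process; Linnik kernel; Predictive distribution.

## 1. GENERAL COMMENTS

If density estimates are to serve as predictive densities, then averaging the next estimate over the next observation should return the present estimate. West (1991) called this marginalisation consistency. It is the martingale property that defines conditionally identically distributed sequences (Berti, Pratelli & Rigo, 2004) and underlies martingale posteriors (Fong, Holmes & Walker, 2023).

West found that a symmetric kernel estimate has this property only when the kernel is double-exponential and the squared window width is proportional to $1/n$. His proof expands the reciprocal of the kernel's characteristic function in a power series. Hilbert et al. (2026, Theorem 2.2) restate the result with that hypothesis explicit, and I know of no stronger characterisation. Their paper, like those of Hilbert (2026) and Battiston & Cappello (2025), is mainly concerned with the convergence of kernel predictions that are not martingales.

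West's theorem takes the widths to be a fixed sequence of numbers. In practice the width is recomputed from the data, for example by cross-validation or a plug-in rule (Silverman, 1986). The next width is then a function of the very observation being averaged out. One might hope to choose this function so as to make the normal kernel, or some other standard kernel, consistent.

Section 2 shows that this cannot be done. The result needs no continuity, equivariance or permutation symmetry of the rule selecting the width, and no moment condition on the kernel. It also gives the complete answer for symmetric kernels with non-random widths. There, removing West's power series condition admits exactly the Linnik kernels. That these kernels are consistent is a restatement of their known stability under geometric summation; see Kotz, Kozubowski & Podgórski (2001). The main new work is the converse for data-dependent widths.

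Section 3 treats approximate consistency, measured in total variation as by Battiston & Cappello (2025), and gives a necessary and sufficient condition on the kernel. The condition is a fixed point equation of the type studied by Durrett & Liggett (1983). It is also a form of the travelling wave equation for a branching Lévy process (Kyprianou, 1999; Jonckheere & Shneer, 2026). The properties of its solutions that are needed here are proved directly.

## 2. MARGINALISATION CONSISTENCY

Let $f$ be a probability density on the real line, with characteristic function $\gamma$, and let $Z,Z_1,Z_2$ be independent with density $f$. Fix an initial sample size $m\ge1$. A *kernel sequence* consists of random quantities $x_1,x_2,\ldots$, positive random widths $\sigma_n$ and increasing $\sigma$-fields $\mathcal F_n$, for $n\ge m$. It is required that $x_1,\ldots,x_n,\sigma_n$ be $\mathcal F_n$-measurable and that, given $\mathcal F_n$, the quantity $x_{n+1}$ have density

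$$f_n(x)=\frac1{n\sigma_n}\sum_{j=1}^n f\{(x-x_j)/\sigma_n\}.$$

The first $m$ observations are arbitrary, and may be one fixed data set. The $\sigma$-fields may carry extra information, so that randomised widths are included.

Write $\bar f_n$ for the density of $x_{n+2}$ given $\mathcal F_n$. It is the average of $f_{n+1}$ over the conditional law of $(x_{n+1},\sigma_{n+1})$. Put

$$\Delta_n=\int|\bar f_n(x)-f_n(x)|\,dx,\qquad \delta_n=\operatorname{ess\,sup}\Delta_n .$$

The sequence is *marginalisation consistent*, or simply consistent, if $\delta_n=0$ for all $n\ge m$.

Define the tail index and the smoothness index of the kernel by

$$\alpha=\sup\{p\in[0,2]:E|Z|^p<\infty\},\qquad 
\beta=\sup\Big\{\theta>0:\int_0^\infty|\gamma(t)|\,t^{\theta-1}dt<\infty\Big\},$$

with $\beta=0$ if the second set is empty. For $0<p\le2$ and $a>0$, the function $(1+|t|^p)^{-a}$ is the characteristic function of a scale mixture of symmetric stable densities, and its indices are $\alpha=p$ and $\beta=ap$. The case $a=1$ is the Linnik kernel, which for $p=2$ is the Laplace kernel.

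**Theorem 1.** *Let $f$ be symmetric.*

*(a) Suppose that $f(x)=f(0)+O(|x|)$ as $x\to0$. A kernel sequence is consistent if and only if, for some $c>0$,*

$$f(x)=(2c)^{-1}e^{-|x|/c}\ \text{ almost everywhere},\qquad \sigma_n^2=m\sigma_m^2/n\ \text{ almost surely}\quad(n\ge m).$$

*(b) In general, if a consistent kernel sequence exists, then $\alpha>0$ and $\beta\le\alpha$.*

*(c) Suppose that $\beta\ge\alpha$, or that the widths are non-random. A kernel sequence is consistent if and only if, for some $c>0$,*

$$\gamma(t)=(1+|ct|^\alpha)^{-1},\qquad \sigma_n^\alpha=m\sigma_m^\alpha/n\ \text{ almost surely}\quad(n\ge m).$$

*(d) Whenever $0<\beta<\alpha\le2$, the kernel with $\gamma(t)=(1+|t|^\alpha)^{-\beta/\alpha}$ has a consistent kernel sequence with randomised widths.*

Thus every pair of indices with $0<\beta\le\alpha\le 2$ occurs, and the condition $\beta\ge\alpha$ in (c) cannot be replaced by $\beta\ge\alpha-\epsilon$ for any $\epsilon>0$.

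The proof passes through the following property. Call $f$ *self-reproducing* if there is a real Lévy process $(\xi_s)_{s\ge0}$, started at zero, such that

$$\gamma(t)=E\{\gamma(Tt)^2\},\qquad T=\exp(\xi_\tau), \tag{1}$$

where $\tau$ is an independent standard exponential variable. Equivalently, $Z$ has the law of $T(Z_1+Z_2)$, with $T$ independent of $(Z_1,Z_2)$.

**Proof.** Steps 1–4 show that consistency implies (1), without using symmetry. Steps 5 and 6 identify the kernel, Step 7 identifies the widths, and Step 8 gives the constructions.

Write $\|g\|=\sup_{t>0}|g(t)|$. Since $f$ is a density, $\gamma$ is continuous on $[0,\infty]$ with $\gamma(\infty)=0$, and $\sup_{t\ge\epsilon}|\gamma(t)|<1$ for each $\epsilon>0$. In particular $\gamma(e^u)$ is uniformly continuous, so that $\|\gamma(r\,\cdot)-\gamma\|\to0$ as $r\to1$.

*Step 1: a single update.* Condition on $\mathcal F_n$, and let $E$ refer to a regular conditional law. Put

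$$y_j=\frac{x_j-x_1}{\sigma_n},\qquad Y=\frac{x_{n+1}-x_1}{\sigma_n},\qquad R=\frac{\sigma_{n+1}}{\sigma_n},\qquad \phi(t)=\frac1n\sum_{j=1}^ne^{ity_j}.$$

Then $Ee^{itY}=\phi(t)\gamma(t)$. Comparing this with the characteristic function of $(x_{n+2}-x_1)/\sigma_n$ gives

$$\big|E[\{n\phi(t)+e^{itY}\}\gamma(Rt)]-(n+1)\phi(t)\gamma(t)\big|\le(n+1)\Delta_n. \tag{2}$$

Moreover, $\Delta_n=0$ exactly when the left side vanishes for all $t$. If $R$ is independent of $Y$, a sufficient condition is

$$E\gamma(Rt)=\frac{(n+1)\gamma(t)}{n+\gamma(t)}, \tag{3}$$

which for constant $R$ is West's equation. In general $R$ and $Y$ are dependent, and $\phi$ does not cancel. Define

$$D(t)=\gamma(Rt)-\gamma(t),\qquad \Gamma(t)=nED(t)-\gamma(t)+\gamma(t)^2 .$$

The expression inside the modulus in (2) equals $\phi(t)\Gamma(t)+E\{e^{itY}D(t)\}$. Hence

$$|\phi(t)\Gamma(t)|\le E\|D\|+(n+1)\Delta_n\qquad(t>0). \tag{4}$$

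The next two steps find data for which $\phi$ can be removed from (4), whatever width has been selected.

*Step 2: returns near the first observation.* We show that consistency implies

$$P(|x_{n+1}-x_1|<\epsilon\mid\mathcal F_n)>0\quad\text{almost surely}\qquad(n\ge m,\ \epsilon>0). \tag{5}$$

Expectations in this step are unconditional. For $t>0$, the bounded martingale

$$M_n(t)=E(e^{itx_{n+1}}\mid\mathcal F_n)=\gamma(\sigma_nt)\,n^{-1}\sum_{j=1}^ne^{itx_j}$$

has an almost sure limit $M(t)$. As in Berti et al. (2004), the strong law for the bounded martingale differences $e^{itx_{n+1}}-M_n(t)$ gives $n^{-1}\sum_{j\le n} e^{itx_j}\to M(t)$. On the event $M(t)\ne0$ it follows that $\gamma(\sigma_nt)\to1$, and so $\sigma_n\to0$. Also

$$P\{M(t)=0\}\le E\{1-\operatorname{Re}M(t)\}=1-E\cos(tx_{m+1}),$$

which tends to zero with $t$. Therefore $\sigma_n\to0$ almost surely.

The probability in (5) is at least $n^{-1}\int_{|z|<\epsilon/\sigma_n}f(z)\,dz$, so it is eventually positive. It is also a non-negative martingale in $n$, and would stay at zero if it ever reached zero. This proves (5).

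*Step 3: lacunary data.* Assume only (5), and let $n\ge6(m+1)$. Choose $\eta\in(0,1)$ so that $\|\gamma(r\,\cdot)-\gamma\|\le n^{-2}$ for $1\le r\le1+\eta$, and put $q=\eta/(8\pi)$. Each predictive law has a density, so (5) and successive conditioning give positive probability to the event

$$0<|x_{j+1}-x_1|\le q\,|x_j-x_1|\qquad(m<j<n). \tag{6}$$

We claim that on this event, for every $t>0$, there is an $r\in[1,1+\eta]$ with $|\phi(rt)|\ge1/4$. The argument is the nested interval construction familiar from lacunary trigonometric series.

Consider the $n-m$ numbers $z_j=|ty_j|$, for $m<j\le n$. By (6), at most one lies in $(1/2,\,4\pi/\eta)$. Those with $z_j\le1/2$ satisfy $\cos(rz_j)\ge1/2$ for every $r\in[1,1+\eta]$.

Take those with $z_j\ge4\pi/\eta$ in increasing order. An interval of length at least $4\pi/z$ contains a closed interval of length $2/z$ on which $rz$ is within $1$ of a multiple of $2\pi$, and hence on which $\cos(rz)\ge1/2$. The next number $z'$ satisfies $4\pi/z'\le4\pi q/z\le2/z$, so the construction can be repeated inside the new interval. Starting from $[1,1+\eta]$, we obtain one $r$ that serves for all these numbers. The claim follows, since

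$$\operatorname{Re}\phi(rt)\ge\frac{(n-m-1)/2-(m+1)}{n}\ge\frac14 .$$

By the choice of $\eta$, we have $|\Gamma(rt)-\Gamma(t)|\le(2n+3)n^{-2}\le5/n$. Applying (4) at $rt$ therefore gives

$$\|\Gamma\|\le4E\|D\|+4(n+1)\delta_n+5/n \tag{7}$$

almost surely on the event (6). Select one sample point at which this holds, and let $R_n$ have the conditional law of $R$ there. Write $D_n$ and $\Gamma_n$ for the corresponding functions. They depend only on $n$, $\gamma$ and the law of $R_n$.

*Step 4: passage to the limit.* Suppose that (7) holds for variables $R_n$ along a sequence of $n\to\infty$ on which $n\delta_n\to0$. We show that $f$ is self-reproducing.

Since $\|D_n\|\le2$, the norms $\|\Gamma_n\|$ are bounded, and so $\|ED_n\|=O(1/n)$. Any subsequential weak limit $R_*$ of $R_n$ in $[0,\infty]$ thus satisfies $E\gamma(R_*t)=\gamma(t)$ for $t>0$. Letting $t\to0$ and $t\to\infty$ shows that $0<R_*<\infty$ almost surely. With $R_*$ independent of $Z$, the variable $\log R_*+\log|Z|$ then has the law of $\log|Z|$. The characteristic function of $\log R_*$ must equal one near the origin, so $R_*=1$. Hence $R_n\to1$ in probability and $E\|D_n\|\to0$. A second use of (7) gives $\|\Gamma_n\|\to0$.

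The definition of $\Gamma_n$ can be written as

$$\gamma(t)=\frac n{n+1}E\gamma(R_nt)+\frac1{n+1}\{\gamma(t)^2-\Gamma_n(t)\}.$$

Iteration gives $\gamma(t)=E\{\gamma(T_nt)^2-\Gamma_n(T_nt)\}$. Here $T_n$ is a product of $N$ independent copies of $R_n$, where $N$ is independent of them and $P(N=k)=n^k/(n+1)^{k+1}$ for $k\ge0$. Along a subsequence, $T_n$ converges weakly in $[0,\infty]$ to some $T$, and $\gamma(t)=E\{\gamma(Tt)^2\}$. As before, $0<T<\infty$ almost surely.

It remains to identify the form of $T$. The argument is the closure property of geometrically infinitely divisible laws (Klebanov, Maniya & Melamed, 1984). We have

$$ET_n^{i\theta}=\{1+\psi_n(\theta)\}^{-1},\qquad \psi_n(\theta)=n(1-ER_n^{i\theta}).$$

Near $\theta=0$, the functions $\psi_n$ converge to the continuous function $1/ET^{i\theta}-1$. The compound Poisson laws with characteristic functions $e^{-\psi_n}$ are therefore tight. A weak limit of infinitely divisible laws is infinitely divisible, and the characteristic exponents converge pointwise (Sato, 1999, §7). So along a further subsequence $\psi_n\to\psi$, where $Ee^{i\theta\xi_s}=e^{-s\psi(\theta)}$ for a Lévy process $\xi$. Then $ET^{i\theta}=\{1+\psi(\theta)\}^{-1}=Ee^{i\theta\xi_\tau}$, which proves (1).

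If the widths are non-random, then $R_n$ is constant and $\psi_n(\theta)=-i\theta\, n\log R_n\,\{1+o(1)\}$. In that case $\psi$ is linear and $\xi$ is a deterministic drift.

We record a consequence of (1). The operators $Q_sg(x)=E\{e^{-\xi_s}g(e^{-\xi_s}x)\}$ form a strongly continuous contraction semigroup on $L^1(\mathbb R)$. Equation (1) gives $Q_sf=e^s\int_s^\infty e^{-r}Q_r(f*f)\,dr$. Differentiating in $s$ and integrating back yields

$$Q_sf-f=\int_0^sQ_r(f-f*f)\,dr. \tag{8}$$

*Step 5: the two indices.* Let $f$ be symmetric and self-reproducing. Then $\gamma$ is real, and (1) gives $0\le\gamma\le1$. Put $J(t)=\int_1^2\{1-\gamma(yt)\}\,dy$. For some $c_0>0$ and all small $t>0$,

$$J(t)\ge\tfrac12P(|Z|\ge4/t),\qquad J(t)\ge c_0t^2. \tag{9}$$

The first bound follows from $|\int_1^2\cos(ytZ)\,dy|\le2/|tZ|$. The second follows from $1-\cos z\ge z^2/3$ for $|z|\le1$.

We first show that $\alpha>0$. With $v(u)=1-\gamma(e^u)$ and $L=\log T$, equation (1) reads

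$$v(u)=E[v(u+L)\{2-v(u+L)\}].$$

Choose $K>0$ with $P(|L|\le K)\ge0.9$, and $u_0$ with $v\le0.2$ on $(-\infty,u_0+K]$. Integration gives, for $b+2K<u\le u_0$,

$$\int_b^uv\ \ge\ 1.6\int_{b+K}^{u-K}v .$$

The two integrals differ by at most $2K$, so they stay bounded as $b\to-\infty$. Thus $V(u)=\int_{-\infty}^uv$ is finite, and $V(u-K)\le V(u)/1.6$ for $u\le u_0$. It follows that $J(t)\le2V(\log2t)=O(t^p)$ as $t\to0$, for some $p>0$. By (9), $\alpha>0$.

Next we bound $J$ along the paths of $\xi$, using a martingale of the kind applied to travelling waves by Harris (1999). Let $G_s(y)=\gamma(ye^{\xi_s})$ for $y>0$. The Fourier transform of (8) and the Markov property show that

$$G_s(y)-\int_0^sG_r(y)\{1-G_r(y)\}\,dr \tag{10}$$

is a martingale. Hence $G_s(y)$ is a bounded submartingale, and $E\int_0^\infty G_r(1-G_r)\,dr\le1$. It therefore converges to $0$ or $1$, and the limit is $1$ with probability at least $\gamma(y)$. A limit of $1$ means that $\xi_s\to-\infty$. Letting $y\to0$ shows that $\xi_s\to-\infty$ almost surely.

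Integration by parts in (10) shows that

$$\{1-G_s(y)\}\exp\Big\{\int_0^sG_r(y)\,dr\Big\}$$

is a local martingale. It is bounded on bounded time intervals, so it is a martingale. Its integral over $y\in[1,2]$ is a non-negative martingale, and is thus almost surely bounded along the integers. Since $G_r(y)\to1$ uniformly in $y\in[1,2]$, we obtain

$$J(e^{\xi_k})\le e^{-k+o(k)}\quad\text{almost surely, as the integer }k\to\infty. \tag{11}$$

If $\beta=0$, then $\beta<\alpha$ is already proved. Otherwise let $0<\theta<\beta$. By (1) and Tonelli's theorem,

$$\infty>\int_0^\infty\gamma(t)t^{\theta-1}dt=E(T^{-\theta})\int_0^\infty\gamma(t)^2t^{\theta-1}dt .$$

Thus $E(T^{-\theta})=\int_0^\infty e^{-s}(Ee^{-\theta\xi_1})^s\,ds$ is finite, which means that

$$Ee^{-\theta\xi_1}<e\qquad(0<\theta<\beta). \tag{12}$$

In particular $\mu=-E\xi_1$ exists in $[-\infty,\infty)$, and $\xi_k/k\to-\mu$ almost surely.

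By (11) and the second bound in (9), $\mu\ge1/2$. By (11) and the first bound, $P(|Z|\ge e^{\mu'k})\le e^{-k+o(k)}$ for every $\mu'>\mu$. Hence $E|Z|^p<\infty$ for $0<p<1/\mu$, and so $1/\mu\le\alpha$. Jensen's inequality in (12) gives $\theta\mu<1$. Together these yield

$$\beta\le1/\mu\le\alpha ,$$

which proves (b).

If $\beta=\alpha$, then $\mu=1/\alpha$. Fatou's lemma in (12) gives $Ee^{-\alpha\xi_1}\le e=e^{-\alpha E\xi_1}$. This is equality in Jensen's inequality, so $\xi$ is deterministic.

Under either hypothesis of (c), therefore, consistency gives $\xi_s=-\mu s$ for a constant $\mu$, and $\mu\ge1/2$ by (9) and (11). The Fourier transform of (8) shows that $w(u)=\gamma(e^u)$ satisfies $-\mu w'=w(1-w)$. Since $w$ takes the value $1/2$ somewhere, the solution is $\gamma(t)=(1+|ct|^{1/\mu})^{-1}$ for some $c>0$. This is the Linnik kernel with $\alpha=1/\mu$.

*Step 6: kernels Lipschitz at the origin.* Let $f$ be self-reproducing and satisfy the hypothesis of (a). The integral of $f$ against the $N(0,\epsilon^2)$ density is $f(0)+O(\epsilon)$. Subtracting the same relation at $2\epsilon$ and using Parseval's identity gives

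$$\int\gamma(t)\,(e^{-\epsilon^2t^2/2}-e^{-2\epsilon^2t^2})\,dt=O(\epsilon).$$

The integrand is non-negative, so $\int_{1/\epsilon}^{2/\epsilon}\gamma(t)\,dt=O(\epsilon)$. Summing over dyadic intervals shows that $\beta\ge2$. By Step 5, $\alpha=\beta=2$ and $f$ is a Laplace density.

*Step 7: the widths.* Let the kernel be Linnik and the sequence consistent. Absorb $c$ into the widths, so that $\gamma(t)=(1+|t|^\alpha)^{-1}$. Return to the conditional notation of Step 1, and put $C(t)=n\operatorname{Re}\phi(t)+\cos(tY)$. From (2), with $\Delta_n=0$, and from $Ee^{itY}=\phi(t)\gamma(t)$, we get

$$E\{C(t)\gamma(Rt)\}=(n+1)\gamma(t)\operatorname{Re}\phi(t), \tag{13}$$

$$E[C(t)\{1-\gamma(Rt)\}]=n\{1-\gamma(t)\}\operatorname{Re}\phi(t). \tag{14}$$

Note that $C(t)\ge0$ whenever $\phi(t)$ is close enough to $1$. This includes the case $n=1$, where $\phi\equiv1$. Divide (14) by $t^\alpha$ and let $t\downarrow0$. Fatou's lemma gives

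$$ER^\alpha\le n/(n+1). \tag{15}$$

By Dirichlet's simultaneous approximation theorem, there are $t_k\to\infty$ with $\phi(t_k)\to1$. For $\epsilon>0$ and large $k$, equation (13) implies

$$E\{C(t_k)\,t_k^\alpha\gamma(Rt_k);\,R>\epsilon\}\le n+1 .$$

On $R>\epsilon$, the factor $t_k^\alpha\gamma(Rt_k)$ converges uniformly to $R^{-\alpha}$. Since $Y$ has a density, the Riemann–Lebesgue lemma gives $E\{\cos(t_kY)R^{-\alpha};R>\epsilon\}\to0$. Letting $k\to\infty$ and then $\epsilon\to0$, we find

$$ER^{-\alpha}\le(n+1)/n. \tag{16}$$

The Cauchy–Schwarz inequality gives $ER^\alpha\,ER^{-\alpha}\ge1$, with equality only for constant $R$. So (15) and (16) force $R^\alpha=n/(n+1)$ almost surely. This completes the proof of necessity in (a) and (c).

*Step 8: constructions.* For a Linnik kernel, the constant $R=\{n/(n+1)\}^{1/\alpha}$ satisfies (3). This proves sufficiency in (a) and (c).

For (d), put $a=\beta/\alpha\in(0,1)$. We use the known fact that positive Linnik laws are scale mixtures of gamma laws; see James (2010). To verify it, let $S$ be positive stable with $Ee^{-yS}=\exp(-y^a)$, independent of the exponential variable $\tau$. The density of $\tau^{1/a}$ is $aE(x^{a-1}e^{-xS})$, which is a mixture of gamma densities of shape $a$. The law of $(n\tau)^{1/a}S$ is therefore also such a mixture. Its Laplace transform is $(1+ny^a)^{-1}$, so there is a positive variable $H$ with

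$$(1+ny^a)^{-1}=E(1+yH)^{-a}\qquad(y\ge0).$$

Setting $y=1+|t|^\alpha$ gives

$$\frac{(n+1)\gamma(t)}{n+\gamma(t)}=E\left[\frac{n+1}{(1+H)^a}\,\gamma\left\{\Big(\frac H{1+H}\Big)^{1/\alpha}t\right\}\right].$$

At $t=0$ this shows that the weight $(n+1)(1+H)^{-a}$ has mean one. Let $R$ have the law of $\{H/(1+H)\}^{1/\alpha}$ after reweighting by it. Then (3) holds. Drawing $\sigma_{n+1}/\sigma_n$ from this law at each $n$, independently of $\mathcal F_n$ and $x_{n+1}$, gives a consistent sequence. $\diamond$

Part (a) applies to the normal, Epanechnikov, biweight, triangular, rectangular, logistic and Student kernels. No method of selecting the width makes any of them consistent. West's theorem is contained in part (c), since $1+|ct|^\alpha$, with $0<\alpha\le2$, has a power series at the origin only when $\alpha=2$.

Allowing general $\sigma$-fields also gives a multivariate result. In $\mathbb R^d$, define kernel sequences and consistency as above, using the densities $(n|\det B_n|)^{-1}\sum_jf\{B_n^{-1}(x-x_j)\}$, where $B_n$ is a non-singular $\mathcal F_n$-measurable matrix.

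**Corollary.** *Let $d\ge2$, and let $f$ be a bounded density on $\mathbb R^d$. Suppose either that $f$ is spherically symmetric, or that $f(-x)=f(x)$ and $B_n=\sigma_nI$. Then the kernel sequence is not consistent.*

**Proof.** Suppose it is consistent. For each unit vector $u$, the projections $u^{\mathsf T}x_j$ form a consistent univariate kernel sequence for the same $\sigma$-fields. Its widths are $|B_n^{\mathsf T}u|$, and its kernel is symmetric with characteristic function $t\mapsto\gamma(tu)$. By (1), $\gamma\ge0$ throughout $\mathbb R^d$.

A non-negative characteristic function of a bounded density is integrable. In polar coordinates, it follows that $\int_0^\infty\gamma(tu)t^{d-1}dt<\infty$ for some $u$. That projection has $\beta\ge2$, so Theorem 1 gives $\gamma(tu)=(1+c^2t^2)^{-1}$. For this function the integral diverges, which is a contradiction. $\diamond$

## 3. APPROXIMATE CONSISTENCY

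One observation changes a kernel estimate only slightly. With a constant width, every kernel has

$$\delta_n\le\|f*f-f\|_1/(n+1)\le2/(n+1).$$

The relevant question is therefore whether some choice of widths improves on the order $1/n$. The answer does not require symmetry.

**Theorem 2.** *Let $f$ be any density giving positive mass to every neighbourhood of the origin.*

*(a) If $f$ is self-reproducing, there is a kernel sequence, with possibly randomised widths, for which $n\delta_n\to0$.*

*(b) Otherwise there are $\kappa>0$ and $n_0$, depending only on $f$ and $m$, such that every kernel sequence has $\delta_n\ge\kappa/n$ for all $n\ge n_0$.*

**Proof.** For (a), take $\xi$ from (1). Draw $\sigma_{n+1}/\sigma_n$ from the law of $\exp(\xi_{1/n})$, independently of $\mathcal F_n$ and $x_{n+1}$. Put $h=f-f*f$. In the coordinates of Step 1, $(n+1)(\bar f_n-f_n)$ is the convolution of the empirical distribution of $y_1,\ldots,y_n$ with

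$$nQ_{1/n}f+f*Q_{1/n}f-(n+1)f=\{n(Q_{1/n}f-f)-h\}+f*(Q_{1/n}f-f).$$

By (8) and strong continuity,

$$(n+1)\delta_n\le\sup_{0\le r\le1/n}\|Q_rh-h\|_1+2/n\to0 .$$

For (b), suppose that no such $\kappa$ and $n_0$ exist. Then there are $n_k\to\infty$ and kernel sequences, possibly different for each $k$, with $n_k\delta_{n_k}\to0$. The assumption on $f$ gives (5) directly, through the component of $f_n$ centred at $x_1$. Step 3 therefore supplies variables $R_{n_k}$ satisfying (7). Step 4 uses only the laws of these variables, and shows that $f$ is self-reproducing, contrary to assumption. $\diamond$

By Step 6, the Laplace densities are the only symmetric self-reproducing kernels that are Lipschitz at the origin. So for each standard kernel listed after Theorem 1, the smallest attainable $\delta_n$ has exact order $1/n$. No selection rule improves on a constant width by more than a constant factor. This is a worst-case statement: the data in (6) have positive probability but are atypical, and $\Delta_n$ may be much smaller for typical data.

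Exact consistency with random widths is not fully classified for symmetric kernels with $\beta<\alpha$. Equation (1) is necessary there, and Theorem 1(d) supplies examples. I do not know whether (1) is sufficient, or whether any such kernel can be made consistent by widths that depend on the data alone.
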